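# Random Search with a Persistent Helper: The Minimax Accuracy Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned proxy is trained once and queried many times, so an optimizer can drift toward its errors. We determine how accurately such a persistent helper can locate a stationary point of an $L$-smooth function on $\mathbb R^d$ with initial gap $F_0$. Suppose its error on each fixed function difference has $L^q$ norm at most $\delta$, with $1\le q\le2$. For large $d$ and $e^{-cd}\le d\delta/F_0\le1$, the smallest gradient norm attainable with probability $9/10$ is, up to logarithmic factors,
$$\sqrt{LF_0}\,\big(d\delta/F_0\big)^{q/(2q+2)} .$$
The lower bound allows unlimited access to the helper. The upper bound is attained by a random search using $O(dLF_0/\varepsilon^2)$ Bradley–Terry comparisons at a chosen temperature, where $\varepsilon$ is the target accuracy. Exact order comparisons are much weaker: even an error exponentially small in $d$ forces a worst-case gradient norm of order $\sqrt{LF_0}$.

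## 1 Introduction

Random search minimizes a function by comparing nearby points [2]. This makes it a natural method when the objective is known only through a helper, such as a reward model or a simulator. Chayti, El Bakkali El Kadi, Saadi and Jaggi [1] model a helper $h$ by the condition
$$\mathbb E\big|h(x)-h(y)-(f(x)-f(y))\big|\le\delta\qquad\text{for all }x,y. \tag{1}$$
They derive a floor of $O(\sqrt{dL\delta})$ on the gradient norm and attribute it to the inexactness of the feedback.

Their proof applies (1) at points chosen by the algorithm. This is valid if errors are redrawn at every query or are uniformly bounded. A trained proxy need not have either property. The expectation in (1) is then over its training, and the same realization of $h$ answers every query. Small early errors can steer the search into a region where that realization is badly wrong. This is a form of reward overoptimization [9].

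We ask what (1) guarantees for such a helper. The answer, up to logarithms and for $\delta$ not exponentially small in $d$, is a floor of $(dL^2F_0\delta)^{1/4}$. The exponent of $\delta$ is halved, the initial gap enters, and no amount of computation removes either effect.

## 2 Related Work

**Uniformly bounded errors.** Tolerable noise levels under a bound on $\sup|h-f|$ have been studied for convex objectives [3, 4, 5], highly smooth objectives [6], and approximate local minima [7]. A uniform bound remains valid at adaptively chosen points. With unlimited queries it gives a floor of $O(\sqrt{L\delta})$, by minimizing $h$ globally.

**Errors bounded at each call.** Moment conditions on values or differences appear in [1, 8]. Those analyses use the condition at the current iterate, given the past. We assume it only at points fixed before $h$ is drawn.

**Overoptimization and adaptivity.** Proxy overoptimization is measured in [9], and its dependence on error tails is analyzed in [10, 11]. Adaptive data analysis limits a related effect by keeping the law of the queries stable [12, 13], including for noisy iterative methods [14]. Our upper bound follows this principle. Using probes that are longer than the steps is an idea from evolution strategies [15].

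**Hard objectives.** Our lower bound builds on hidden descending paths [16, 17], chains of random directions [18], and Lasry–Lions regularization [19]. The constructions in [16–18] make a path expensive to follow. Here the whole helper is visible, and the true path must be statistically indistinguishable from false ones.

**Our contribution in context.** Write $A=LF_0/\varepsilon^2$.

- **A stable random search.** In every dimension and for $q\in[1,2]$, error $\tilde\Theta(\varepsilon^2/(LdA^{1/q}))$ can be tolerated with $O(dA)$ soft comparisons (Theorem 4.1).
- **A matching impossibility result.** If $A$ is large and $d\ge C\log A$, no method tolerates more, up to logarithms, even with unlimited queries (Theorem 4.2).
- **A limit of order information.** With exact order comparisons, no method can reliably select a stationary point, even when $\delta$ is exponentially small in $d$ (Theorem 5.1). For $q=1$ and $d\ge C\log(2A)$, random search still visits one at the optimal error level, up to logarithms (Theorem 5.2).

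## 3 General Algorithmic Framework

Throughout, $c$ and $C$ are positive absolute constants whose values may change. A point is $\varepsilon$-stationary if $\|\nabla f(x)\|\le\varepsilon$.

### 3.1 Assumptions

**Assumption 1 (Smoothness).** The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $f(0)-\inf f\le F_0$.

**Assumption 2 (Persistent $(\delta,q)$-helper).** The jointly measurable random function $h:\mathbb R^d\to\mathbb R$ is drawn once, independently of the algorithm's randomness. For all deterministic $x,y$,
$$\mathbb E\big|h(x)-h(y)-(f(x)-f(y))\big|^q\le\delta^q .$$

We always take $q\in[1,2]$. The case $q=1$ is (1), and $q=2$ is a mean squared error guarantee. Success probabilities are over both the helper and the algorithm.

### 3.2 Algorithm

A comparison of $x$ and $y$ returns a sign in $\{\pm1\}$.

- A **soft comparison** has mean $\tanh((h(x)-h(y))/\tau)$. This is a Bradley–Terry response, and it can be simulated from two values of $h$.
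- A **hard comparison** has mean $\operatorname{sign}(h(x)-h(y))$.

> **Algorithm 1 (Random search with coin flips).** Set
> $$r=\frac{\varepsilon}{10L\sqrt d},\qquad \tau=2r\varepsilon,\qquad \eta=\frac{\varepsilon}{250L},\qquad T=\lceil 50000A\rceil,\qquad x_0=0.$$
> For $t=0,\dots,T-1$:
> 1. Draw $s_1,\dots,s_d\sim N(0,I_d)$ independently.
> 2. Independently for each $j$, with probability $1/2$ let $\sigma_j$ be a fair sign. Otherwise let it be the comparison of $x_t+rs_j$ and $x_t-rs_j$.
> 3. Set $x_{t+1}=x_t-\frac\eta d\sum_j\sigma_js_j$.
>
> Return a uniformly chosen point of $x_0,\dots,x_{T-1}$.

Let $\Delta_h(x,s)=h(x+rs)-h(x-rs)$. The conditional mean of $\sigma_j$ is $\psi(\Delta_h(x_t,s_j))$, where $\psi(u)=\frac12\tanh(u/\tau)$ in the soft case and $\psi(u)=\frac12\operatorname{sign}u$ in the hard case. We call the run with $h=f$ the *ideal run*.

### 3.3 General stability bound

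A descent argument along the actual run is unavailable, because its iterates depend on $h$. We instead compare the laws of whole trajectories.

**Lemma 3.1 (Stability).** Let $A\ge1$, and freeze both the actual and the ideal run when they enter a fixed Borel set $S$, which may be empty. Suppose that for every $x\notin S$,
$$\mathbb E_{h,s}\big|\psi(\Delta_h(x,s))-\psi(\Delta_f(x,s))\big|^q\le\alpha^q,\qquad \alpha:=\frac{c_0A^{-1/q}}{\sqrt{d\log(2dA)}},$$
where $c_0$ is a small absolute constant. Then the two trajectory laws are within $1/20$ in total variation.

The individual comparison answers may reveal which run is being performed. Only their signed sum affects the next iterate, however, and the coin flips add a Gaussian component to that sum. This component suppresses the nonlinear part of the helper's error.

## 4 The Accuracy Floor of a Persistent Helper

Define the critical error level
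$$\delta_q(\varepsilon)=\frac{\varepsilon^2}{L\,d\,A^{1/q}},\qquad A=\frac{LF_0}{\varepsilon^2}.$$

### 4.1 Upper bound

**Theorem 4.1.** Let Assumptions 1 and 2 hold, with $A\ge1$ and
$$\delta\le c\,\delta_q(\varepsilon)/\sqrt{\log(2dA)} .$$
Algorithm 1 with soft comparisons returns an $\varepsilon$-stationary point with probability at least $9/10$. It uses $O(dLF_0/\varepsilon^2)$ comparisons.

This query count has the same order as the noiseless bound for the stochastic three points method [2].

### 4.2 Lower bound

**Theorem 4.2.** Let $M\ge2$ be an integer. Suppose $A\ge C$, $d\ge C\log(AM)$, and
$$\delta\ge C\,\delta_q(\varepsilon)\log^8(dAM).$$
For every randomized method, even one given the entire function $h$, there is an instance of Assumptions 1 and 2 on which its output is $\varepsilon$-stationary with probability at most $2/M$.

The hard objective has a descending path with $\tilde\Theta(A)$ short stages, each of depth about $\varepsilon^2/L$. At one random stage, the helper shows $M$ exchangeable continuations.

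These continuations initially differ by an angle of about $d^{-1/2}$. A fixed query point sees this random rotation through a further factor of $d^{-1/2}$, so the error at the fork is about $\varepsilon^2/(Ld)$. The angle is nevertheless large enough that a fixed point near the end of the stage is almost always closest to the true continuation. From there the continuations can proceed independently. Finally, a fixed point lies near the fork with probability about $1/A$, which accounts for the factor $A^{-1/q}$.

### 4.3 Significance of the results

**Corollary 4.3.** Let $d\ge C$ and $e^{-cd}\le d\delta/F_0\le1$. Up to factors polylogarithmic in $d$ and $F_0/\delta$, the smallest accuracy attainable with probability $9/10$ on all instances is
$$\sqrt{LF_0}\,(d\delta/F_0)^{q/(2q+2)} .$$

In this range the models compare as follows.

| Errors | Access | Floor on $\|\nabla f\|$ |
|---|---|---|
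| Redrawn at each query [1] | hard comparisons | $O(\sqrt{dL\delta})$ |
| Persistent, $q=2$ | soft comparisons, or all of $h$ | $\tilde\Theta\big(L^{1/2}F_0^{1/6}(d\delta)^{1/3}\big)$ |
| Persistent, $q=1$ | soft comparisons, or all of $h$ | $\tilde\Theta\big(L^{1/2}F_0^{1/4}(d\delta)^{1/4}\big)$ |
| Persistent, $q\in[1,2]$ | hard comparisons | $\Theta(\sqrt{LF_0})$ |

The last row follows from the next section and the bound $\|\nabla f(0)\|\le\sqrt{2LF_0}$.

## 5 On the Limitations of Hard Comparisons

A hard comparison cannot distinguish a real descent from a negligible one.

**Theorem 5.1 (Selection is impossible).** Let $d\ge4$, $\varepsilon=c\sqrt{LF_0}$ and $\delta\ge CF_0e^{-d/16}$. Consider a method that observes only $\operatorname{sign}(h(x)-h(y))$, at any number of pairs. Suppose it returns an $\varepsilon$-stationary point with probability at least $p$ whenever $h=f$ and Assumption 1 holds.

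Then it fails with probability at least $p$ on some instance of Assumptions 1 and 2 in which $f$ is convex and is minimized at the starting point. In particular, no such method has worst-case success probability above $1/2$.

Thus the helper guarantee in [1, Theorem 6.1] needs the conditional reading of (1) that its proof uses. For persistent helpers, it fails for every method based on hard comparisons.

**Theorem 5.2 (Visiting is possible).** Let Assumptions 1 and 2 hold with $q=1$, $A\ge1$, $d\ge C\log(2A)$ and $\delta\le c\,\delta_1(\varepsilon)/\log^{3/2}(2dA)$. With probability at least $9/10$, one of the first $T$ iterates of Algorithm 1 with hard comparisons is $\varepsilon$-stationary.

For large $A$, this error level is also optimal up to logarithms. Indeed, apply Theorem 4.2 with $M=4T$ to a uniformly chosen entry of any list of $T$ points. So for $q=1$, order information suffices to reach a good point, and information about scale is needed to stop there.

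## 6 Limitations, Future Work, and Conclusion

**Limitations.** We treat ordinary smoothness and constant success probability. Theorem 4.1 needs helper values or control of the comparison temperature. The helpers in the lower bounds are worst-case constructions, and the one in Theorem 4.2 need not be continuous. Constants and logarithms are not optimized.

**Future work.** We leave open the sharp floors for $q>2$, for convex objectives, and for fixed $d$ as $\delta\to0$.

**Conclusion.** Accuracy at each fixed point is enough to optimize with a persistent proxy, but errors compound along the descent path. For moments between one and two, and outside the exponentially small error regime, a stable random search attains the best possible accuracy up to logarithms.

## References

1. E. M. Chayti, T. El Bakkali El Kadi, O. Saadi, M. Jaggi. Stochastic optimization with random search. arXiv:2510.15610.
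2. E. H. Bergou, E. Gorbunov, P. Richtárik. Stochastic three points method for unconstrained smooth minimization. *SIAM J. Optim.*, 2020.
3. A. Belloni, T. Liang, H. Narayanan, A. Rakhlin. Escaping the local minima via simulated annealing. COLT 2015.
4. A. Risteski, Y. Li. Algorithms and matching lower bounds for approximately-convex optimization. NeurIPS 2016.
5. D. Pasechnyuk-Vilensky, I. Pavlov, M. Takáč, A. Gasnikov. Information-theoretic upper bounds for deterministic noise in zeroth-order convex optimization. arXiv:2306.16371.
6. T. Loginov et al. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517.
7. C. Jin, L. T. Liu, R. Ge, M. I. Jordan. On the local minima of the empirical risk. NeurIPS 2018.
8. K. Scheinberg, M. Xie. Stochastic adaptive optimization with unreliable inputs. arXiv:2511.19411.
9. L. Gao, J. Schulman, J. Hilton. Scaling laws for reward model overoptimization. arXiv:2210.10760.
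10. T. Kwa, D. Thomas, A. Garriga-Alonso. Catastrophic Goodhart. arXiv:2407.14503.
11. E.-M. El-Mhamdi, L.-N. Hoang. On Goodhart's law, with an application to value alignment. arXiv:2410.09638.
12. C. Dwork et al. Preserving statistical validity in adaptive data analysis. STOC 2015.
13. D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS 2016.
14. A. Pensia, V. Jog, P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. ISIT 2018.
15. H.-G. Beyer. Mutate large, but inherit small! PPSN 1998.
16. S. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.
17. S. Bubeck, D. Mikulincer. How to trap a gradient flow. COLT 2020.
18. Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
19. J.-M. Lasry, P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
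20. T. S. Jayram. Hellinger strikes back. APPROX-RANDOM 2009.

---

# Supplementary Materials

## A Preliminaries

Let $Z,Z'$ be independent standard Gaussian vectors in $\mathbb R^d$, with density $\phi$. Function norms $\|\cdot\|_p$ refer to this measure. We use four standard facts.

- **Poincaré inequality.** $\operatorname{Var}\Gamma(Z)\le\mathbb E\|\nabla\Gamma(Z)\|^2$.
- **Hermite expansion.** If $\omega_j$ is the degree-$j$ Hermite component of $\omega$, then $\|\omega_1\|_2=\|\mathbb E\,\omega(Z)Z\|$ and, for $k\geq 0$,
$$\mathbb E\big(\mathbb E[\omega(Z)\mid Z+\sqrt kZ']\big)^2=\sum_j(k+1)^{-j}\|\omega_j\|_2^2. \tag{2}$$
- **Concentration.** $\Pr(\|Z\|>2\sqrt d)\le e^{-d/2}$. If $u$ is uniform on the unit sphere of $\mathbb R^k$ and $\|z\|\le1$, then $\Pr(\langle u,z\rangle\ge t)\le e^{-kt^2/2}$ for $0<t\le\frac12$.
- **Moreau envelopes.** If $V$ is proper, closed and convex, then $y\mapsto\min_z\{V(z)+\frac12\|y-z\|^2\}$ is convex and $1$-smooth. A point $z$ is the minimizer exactly when $y-z\in\partial V(z)$, and the gradient is then $y-z$.

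Write $\mathrm{Hel}^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$. The next lemma is a form of Hellinger subadditivity (compare [20]).

**Lemma A.1.** Consider two Markov chains with the same initial point and mutually absolutely continuous transition laws. Let $\mathrm{Hel}^2(x)$ be the squared distance between their transitions from $x$. Put $\Sigma=\mathbb E\sum_{t<T}\mathrm{Hel}^2(x_t)$, with expectation under the first chain. Their $T$-step path laws are within $2\sqrt\Sigma+5\Sigma$ in total variation.

*Proof.* Let $\xi_t$ be the square root of the likelihood ratio of step $t$. Under the first chain, given the past, $\xi_t-1$ has mean $-\mathrm{Hel}^2(x_t)/2$ and second moment $\mathrm{Hel}^2(x_t)$.

Set $X=\sum_t(\xi_t-1)$ and $Y=\sum_t(\xi_t-1)^2$. Then $\mathbb EY=\Sigma$. Splitting $X$ into its martingale and predictable parts gives $\mathbb E|X|\le\sqrt\Sigma+\Sigma/2$.

If $Y\le\frac14$, every $\xi_t\ge\frac12$, so $\log\xi_t\ge(\xi_t-1)-(\xi_t-1)^2$. Hence $(1-\prod_t\xi_t^2)_+\le2|X|+2Y$. If $Y>\frac14$, the left side is at most $4Y$. The total variation distance equals $\mathbb E(1-\prod_t\xi_t^2)_+$, which is therefore at most $2\mathbb E|X|+4\mathbb EY$. ∎

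## B Analysis of the Algorithm

### B.1 Stability

**Lemma B.1.** Let $b,b':\mathbb R^d\to[-\frac12,\frac12]$ be odd and measurable, and let $\omega=b'-b$. Let $Q,Q'$ be the densities of sums of $d$ independent vectors with densities $(1+b)\phi$ and $(1+b')\phi$, respectively. Then
$$\mathrm{Hel}^2(Q,Q')\le d\,\|\omega_1\|_2^2+4\|\omega\|_2^2 .$$

*Proof.* For $t\in[0,1]$, let $p_t=(1+b+t\omega)\phi$ and $Q_t=p_t^{*d}$. Since $p_t\ge\phi/2$,
$$\partial_tQ_t=d\,(\omega\phi)*p_t^{*(d-1)},\qquad Q_t\ge\tfrac12\,\phi*p_t^{*(d-1)} .$$
Also, $p_t$ is an equal mixture of $\phi$ and another density. Thus $p_t^{*(d-1)}$ is the law of $\sqrt BZ'+Y$, where $B\sim\mathrm{Bin}(d-1,\frac12)$ and $Z'$ is independent of $(B,Y)$.

Apply joint convexity of $(u,v)\mapsto u^2/v$ to the average over $(B,Y)$. The translation by $Y$ disappears on integration, and (2) gives
$$\int\frac{(\partial_tQ_t)^2}{Q_t}\le2d^2\,\mathbb E_B\sum_{j\ge1}\frac{\|\omega_j\|_2^2}{(B+1)^j}\le4d\|\omega_1\|_2^2+16\|\omega\|_2^2 .$$
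Here $\omega_0=0$ by oddness, and we used
$$\mathbb E\frac1{B+1}\le\frac2d,\qquad \mathbb E\frac1{(B+1)^2}\le\mathbb E\frac2{(B+1)(B+2)}\le\frac8{d^2}.$$
Finally, Cauchy–Schwarz gives $\mathrm{Hel}^2(Q_0,Q_1)\le\frac14\int_0^1\int(\partial_tQ_t)^2/Q_t$. ∎

**Proof of Lemma 3.1.** Fix $x\notin S$ and a realization of $h$. The function $s\mapsto\psi(\Delta_h(x,s))$ is odd, so $\sigma_js_j$ has density $(1+\psi(\Delta_h(x,\cdot)))\phi$. Lemma B.1 therefore applies with $\omega=\psi(\Delta_h)-\psi(\Delta_f)$, and $|\omega|\le1$.

Put $\Lambda=\sqrt{2\log(1/\alpha)}$. For a unit vector $v$, splitting at $|\langle v,Z\rangle|=\Lambda$ gives
$$\mathbb E[\omega(Z)\langle v,Z\rangle]\le\Lambda\|\omega\|_1+e^{-\Lambda^2/2}.$$
Thus $\|\omega_1\|_2\le\Lambda\|\omega\|_1+\alpha$, and $\mathbb E_h\|\omega_1\|_2^q\le((1+\Lambda)\alpha)^q$.

Now use $\mathrm{Hel}^2\le2$, $\min(2,u^2)\le2u^q$ and $\|\omega\|_2^2\le\|\omega\|_q^q$. They give
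$$\mathbb E_h\mathrm{Hel}^2(x)\le6\big(\sqrt d\,(1+\Lambda)\alpha\big)^q .$$
For $x\in S$ the two transitions coincide.

Apply Lemma A.1 for each $h$, taking the ideal run as the first chain. Its law does not depend on $h$, so Fubini's theorem yields
$$\mathbb E_h\Sigma\le6T\big(\sqrt d(1+\Lambda)\alpha\big)^q\le10^{-4}$$
when $c_0$ is small enough. By Jensen's inequality, the averaged total variation distance is at most $0.0205$. ∎

### B.2 Proof of Theorem 4.1

Consider the ideal run at a point $x$. Put $g=\nabla f(x)$ and write $\Delta_f(x,s)=2r\langle g,s\rangle+\Gamma(s)$. The remainder $\Gamma$ is odd, so it has mean zero. Smoothness and the Poincaré inequality give
$$\|\nabla\Gamma(s)\|\le2Lr^2\|s\|,\qquad \|\Gamma\|_2\le2Lr^2\sqrt d=\tau/10. \tag{3}$$

Let $\mu=\mathbb E[\psi(\Delta_f(x,s))s]$. Then $\|\mu\|\le\frac12$ and $\mathbb E\|\frac1d\sum_j\sigma_js_j\|^2\le\frac54$. Consequently,
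$$\mathbb E[f(x_{t+1})\mid x_t=x]\le f(x)-\eta\langle g,\mu\rangle+\eta\varepsilon/400. \tag{4}$$
Inequalities (3) and (4) hold for both kinds of comparison.

In the soft case, $\psi$ is $1/(2\tau)$-Lipschitz, so dropping $\Gamma$ changes $\mu$ by at most $1/20$ in norm. Put $u=\|g\|/\varepsilon$ and let $z\sim N(0,1)$. Without $\Gamma$, the vector $\mu$ points along $g$ and has length
$$\tfrac12\mathbb E[z\tanh(uz)]=\tfrac u2\mathbb E\operatorname{sech}^2(uz)\ge\tfrac u2\mathbb Ee^{-u^2z^2}=\frac{u}{2\sqrt{1+2u^2}}\ge\frac{\min(u,1)}4 .$$
Therefore
$$\langle g,\mu\rangle\ge\varepsilon u\Big(\frac{\min(u,1)}4-\frac1{20}\Big)\ge\frac\varepsilon5\mathbf 1\{u>1\}-\frac\varepsilon{400}.$$
Summing (4) over $t$ gives
$$\frac1T\sum_{t<T}\Pr(\|\nabla f(x_t)\|>\varepsilon)\le\frac1{40}+\frac{1250A}T\le\frac1{20}.$$

By Assumption 2, Lemma 3.1 applies with $S=\emptyset$ as soon as $\delta\le2\tau\alpha$. This is the assumed bound on $\delta$. The actual run thus fails with probability at most $1/10$. ∎

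## C A Family of Hard Objectives

We construct $2$-smooth functions and rescale them at the end. Fix
$$d\ge4,\qquad R=10^4,\qquad\lambda=2\cdot10^8,\qquad\beta=e^{-(d-1)/8}.$$

### C.1 Construction

**Lengths.** A deep well in a smooth function must be wide. We therefore insert occasional long steps, which move the wide part of the well.

Let $n\ge2$ be a power of two. Put $m_k=\min(n,2^{2^k-1})$, and let $K$ be the first index with $m_K=n$. Define $\lambda_k=80^km_k\lambda$ for $0\le k\le K$.

A block of level $0$ is a single index of length $\lambda$, which is also its head. A block of level $k\ge1$ is a head of length $\lambda_k$ followed by $m_k/m_{k-1}\ge2$ blocks of level $k-1$. The level of an index is the level of the block it heads.

Let $0,1,\dots,N$ form one block of level $K$. Write $\ell_j$ for the length of index $j\ge1$; index $0$ is given no length. There are $n$ indices of level $0$, including $N$, and $N<2n$.

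By induction, a block of level $k$ has total length at most $2\lambda_k$, and the part after its head has length at most $\lambda_k/40$. Since $m_k\le2m_{k-1}^2$ and $2^K\le2\log_2(2n)$,
$$\lambda_k\le\frac{160\lambda_{k-1}^2}{\lambda},\qquad \sum_{j=1}^N\ell_j\le D:=\frac{\lambda_K}{40}\le Cn\log^7(2n). \tag{5}$$

**Path.** For unit vectors $U=(u_1,\dots,u_N)$ in $e_1^\perp$, define
$$w_j=\tfrac{\sqrt{15}}4e_1+\tfrac14u_j,\qquad p_j=\sum_{k=1}^j\ell_kw_k,\qquad v_j=-\sum_{k=1}^j\ell_k .$$
Let $W_j$ be the set of $z\ne0$ with $\big\|z/\|z\|-w_j\big\|\le\frac18$. Every $W_j$ lies in the convex cone $\mathcal K$ of half-angle $30^\circ$ around $e_1$.

If $u_j$ is uniform and $z$ is fixed, then
$$\Pr(\|w_j-z\|\le\tfrac18)\le\beta. \tag{6}$$
Indeed, this event forces $u_j$ to lie within $30^\circ$ of the projection of $z$ onto $e_1^\perp$.

**Objective.** Let $C_0=\mathbb R^d$. For $j\geq 1$, let $C_j$ be the convex hull of $p_{j-1}$ and the closed ball $B(p_j,\ell_j/20)$. Set
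$$P_j(y)=\min_{z\in C_j}\Big\{v_j+\|z-p_j\|+\tfrac12\|y-z\|^2\Big\},\qquad G_j=\min_{k\le j}P_k,\qquad G=G_N,$$
$$f_U(x)=\max_y\{G(y)-\|x-y\|^2\}.$$
We call $k$ *active* at $y$ if $P_k(y)=G(y)$.

### C.2 Each new piece acts locally

**Lemma C.1.** Let $j\ge1$ and suppose $P_j(y)\le G_{j-1}(y)$. Then $\|y-p_{j-1}\|<2\ell_j$. Moreover, either $\|y-p_{j-1}\|\le R$ or $y-p_{j-1}\in W_j$.

*Proof.* We first show, for every $j\ge0$, that
$$G_j(y)\le v_j+\rho^2/2048\qquad\text{if }\rho:=\|y-p_j\|\ge R. \tag{7}$$
If $\rho>D$, then $P_0(y)\le\|y\|\le v_j+\rho+2D\le v_j+3\rho$, which suffices.

Otherwise, let $k$ be the smallest level, no lower than that of $j$, with $\rho\le\lambda_k/40$. Let $i\le j$ be the head of the level-$k$ block containing $j$. Then $\|p_j-p_i\|\le v_i-v_j\le\lambda_k/40$. Hence $y\in C_i$ and $P_i(y)\le v_i+\|y-p_i\|$.

If $i=j$, this bound is $v_j+\rho$. If $i\ne j$, then $\rho>\lambda_{k-1}/40$, and (5) gives $P_i(y)\le v_j+\lambda_k/10\le v_j+\rho^2/2048$. This proves (7).

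Now put $\rho=\|y-p_{j-1}\|$ and suppose a conclusion of the lemma fails. Then $\rho>R$, and either $\rho\ge2\ell_j$ or $y-p_{j-1}\notin W_j$. The set $C_j-p_{j-1}$ lies in $B(0,1.05\ell_j)$ and within angle $\arcsin(1/20)$ of $w_j$. In either case, every $z\in C_j$ has $t:=\|y-z\|\ge\rho/16$.

The triangle inequality gives $v_j+\|z-p_j\|\ge v_{j-1}-\rho-t$. Since $t^2/2-t\ge t^2/4-1$,
$$P_j(y)\ge v_{j-1}-\rho-1+\rho^2/1024>v_{j-1}+\rho^2/2048 .$$
This contradicts (7) for the index $j-1$. ∎

### C.3 Only the endpoint is stationary

Let $H(z)=\|z\|^2/2$ for $\|z\|\le1$, and $H(z)=\|z\|-\frac12$ otherwise. Put $Q_j(y)=v_j+H(y-p_j)$. This is $P_j$ with the constraint $z\in C_j$ removed. We need three properties.

**(a)** $P_k\ge Q_j$ for $k\le j$. This follows from $v_k-v_j\ge\|p_j-p_k\|$.

**(b)** $P_j=Q_j$ on $B(p_j,R)$. The unconstrained minimizer lies on the segment $[p_j,y]\subset C_j$.

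**(c)** For $j\ge1$, we have $P_j(p_{j-1})\le v_{j-1}$, and $P_j(y)<Q_{j-1}(y)$ whenever $\|y-p_{j-1}\|<1$. To see both, take $z=p_{j-1}+tw_j$. The expression defining $P_j$ equals $v_{j-1}+\frac12\|y-p_{j-1}\|^2$ at $t=0$, and its derivative there is $-1-\langle y-p_{j-1},w_j\rangle<0$.

**Lemma C.2.** If a convex combination $\zeta$ of the active gradients $\nabla P_k(y)$ has $\|\zeta\|<\frac12$, then $\|y-p_N\|<\frac12$.

*Proof.* Let $j$ be the largest active index.

*Only $j$ is active.* Let $z$ be the minimizer defining $P_j(y)$, so $\zeta=y-z$. The subgradient inequality gives $\langle\zeta,z-p_j\rangle\ge\|z-p_j\|$. This forces $z=p_j$, so $\|y-p_j\|<\frac12$. If $j<N$, then (a) and (c) give $P_{j+1}(y)<P_j(y)$, a contradiction. Hence $j=N$.

*Some $k<j$ is also active.* We show that this case cannot occur. By (a), $P_j(y)\ge Q_{j-1}(y)$, so (c) gives $\rho:=\|y-p_{j-1}\|\ge1$. Put $\nu=(y-p_{j-1})/\rho$. It suffices to show that every active gradient has inner product at least $\frac12$ with $\nu$.

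For the index $j$, convexity gives
$$\langle\nabla P_j(y),\nu\rangle\ge\frac{P_j(y)-P_j(p_{j-1})}\rho\ge\frac{\rho-1/2}\rho\ge\frac12 .$$

Take an active $k<j$. If $\rho\le R$, then (a) and (b) show that the nonnegative differentiable function $P_k-Q_{j-1}$ vanishes at $y$. Hence $\nabla P_k(y)=\nu$.

If $\rho>R$, Lemma C.1 gives $\nu\in\mathcal K$. It follows that $y-p_k\in\mathcal K$ and $\|y-p_k\|\ge\rho$. Let $\nu'$ be the unit vector along $y-p_k$. We claim that the minimizer defining $P_k(y)$ is
$$z=p_k+\min\{\|y-p_k\|-1,\ \ell_k/20\}\,\nu',$$
with the second entry omitted for $k=0$. When the first entry is attained, this is the unconstrained minimizer. When the second is attained, $\nu'$ is an outward normal to $C_k$ at $z$, because $\langle\nu',w_k\rangle\ge0$. The optimality condition again holds.

Thus $\nabla P_k(y)=t\nu'$ with $t\ge1$. Since $\nu,\nu'\in\mathcal K$, we have $\langle\nu,\nu'\rangle\ge\frac12$. ∎

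**Lemma C.3.** For every $U$, the maximizer $y(x)$ defining $f_U(x)$ is unique, and the following hold.

1. $f_U$ is $2$-smooth, and $f_U(0)-\inf f_U\le D$.
2. If $\|\nabla f_U(x)\|<\frac12$, then $\|x-p_N\|<1$.
3. $H-2D\le G\le H$. In particular, $|f_U-f_{U'}|\le2D$ for all $U'$.
4. If $\|y(x)-p_i\|\le R$, then $\|x-p_i\|\le2R$.

*Proof.* The function $\Phi=\frac12\|\cdot\|^2-G=\max_k(\frac12\|\cdot\|^2-P_k)$ is convex, and
$$f_U(x)+\|x\|^2=\big(\Phi+\tfrac12\|\cdot\|^2\big)^*(2x).$$
The right side is convex and $4$-smooth. Hence $f_U$ is $2$-smooth. Strong convexity gives uniqueness of $y=y(x)$, and the optimality condition reads
$$\nabla f_U(x)=2(y-x)\in\operatorname{conv}\{\nabla P_k(y):k\text{ active at }y\}. \tag{8}$$
Part 2 now follows from Lemma C.2.

By (a), $Q_N\le G\le P_0=H$. Also $Q_N\ge H-2D$, which proves part 3. These bounds give $f_U(0)\le0$ and $f_U\ge G\ge v_N\ge-D$, completing part 1.

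For part 4, an active $k\ge i+2$ would satisfy $\langle e_1,y-p_{k-1}\rangle\ge-R$ by Lemma C.1. Then $\langle e_1,y-p_i\rangle\ge0.96\lambda-R>R$, which is impossible.

So every active $k$ satisfies $k\le i+1$, and hence $v_k+\|z-p_k\|\ge v_i-\|z-p_i\|$ for all $z$. With $t=\|\nabla P_k(y)\|$, we obtain
$$v_i+R\ge P_i(y)\ge P_k(y)\ge v_i-R-t+t^2/2 .$$
Thus $t\le R$, and (8) gives $\|x-y\|\le R/2$. ∎

**Rescaling.** We apply the following map to both objectives and helpers:
$$f\ \longmapsto\ \frac{18\varepsilon^2}{L}\,f\Big(\frac{Lx}{6\varepsilon}\Big). \tag{9}$$
If $18D\le A$, the image of $f_U$ satisfies Assumption 1. Its $\varepsilon$-stationary points correspond to points with $\|\nabla f_U\|\le\frac13$.

## D Proof of the Lower Bound

### D.1 Proof of Theorem 4.2

By (5), we can choose $n$ with $18D\le A$ and $cA/\log^7A\le n\le A$. Set
$$\theta^2=100\log(dnM)/d .$$
The dimension assumption ensures that $\theta\le\frac18$ and $M^3e^{-(d-2)/8}<1$.

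**Step 1: exchangeable paths.** By spherical concentration and a union bound, there are unit vectors $\nu_1,\dots,\nu_M\in\mathbb R^{d-2}$ at pairwise distance at least $1$. The vectors $c_a=(0,\sqrt{1-\theta^2},\theta\nu_a)$ are unit vectors in $e_1^\perp$ with pairwise distances in $[\theta,2\theta]$.

Draw $I$ uniformly from the $n-1$ indices of level $0$ other than $N$. Given $I=i$, draw sequences $U^1,\dots,U^M$ as follows.

- Before $i$, they share the same independent uniform directions.
- At $i$, set $u_i^a=Oc_{\pi(a)}$, where $O$ is a uniform orthogonal map of $e_1^\perp$ and $\pi$ is a uniform permutation.
- After $i$, all directions are independent and uniform.

The sequences are exchangeable, and $U^1$ is independent of $(I,\pi)$. A superscript $a$ denotes an object built from $U^a$, and $f^a=f_{U^a}$.

**Step 2: the helper.** If $\min_a\|x-p_I^a\|\le2R$, let $h(x)$ be the minimum of $f^a(x)$ over those $a$ for which $p_I^a$ is nearest to $x$. Otherwise let $h(x)=\min_af^a(x)$ over all $a$. This function is invariant under relabeling the paths.

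We claim that, conditional on any value $U^1=U$, every fixed $x$ satisfies
$$\big(\mathbb E|h(x)-f_U(x)|^q\big)^{1/q}\le\frac{C\log(dnM)}{d\,n^{1/q}} . \tag{10}$$
Drop the superscript $1$ and put $y=y(x)$. Under this conditioning, $y$ is deterministic.

**Step 3: a good event.** Condition also on $I=i$ and on $\pi$. For $a\ne1$,
$$u_i^a-u_i=-\tfrac12\theta_a^2u_i+\theta_a\sqrt{1-\theta_a^2/4}\;\xi_a,$$
where $\theta_a\in[\theta,2\theta]$ is fixed and $\xi_a$ is uniform on the unit sphere of $\{e_1,u_i\}^\perp$. Let $\mathcal E$ be the event that, for every $a\ne1$:

- **(E1)** $|\langle z,u_i^a-u_i\rangle|\le\theta_a^2\|z\|$ for each $z\in\{x-p_i,\ y-p_i,\ y-p_{i-1}\}$.
- **(E2)** For every $j>i$, we have $y-p_{j-1}^a\notin W_j^a$ and $\|y-p_j^a\|>R$.

Spherical concentration controls (E1). Inequality (6), applied given the earlier directions of path $a$, controls both events in (E2). Hence
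$$\Pr(\mathcal E^c)\le M\big(6e^{-(d-2)\theta^2/8}+4n\beta\big)\le10nM(dnM)^{-6}. \tag{11}$$

On $\mathcal E$, for $z\in\{x,y\}$ and $a\ne1$,
$$\|z-p_i^a\|\le2R\quad\Longrightarrow\quad\|z-p_i\|<\|z-p_i^a\|. \tag{12}$$
Indeed, $p_i^a-p_i=\frac\lambda4(u_i^a-u_i)$, so the premise gives $\|z-p_i\|\le2R+\lambda/16<\lambda/8$. By (E1),
$$\|z-p_i^a\|^2-\|z-p_i\|^2\ge\frac{\lambda\theta_a^2}2\Big(\frac\lambda8-\|z-p_i\|\Big)>0 .$$

**Step 4: the error on $\mathcal E$.** If $\min_a\|x-p_i^a\|\le2R$, then (12) makes $p_i$ the unique nearest point. So $h(x)=f_U(x)$.

Otherwise, Lemma C.3(4) gives $\|y-p_i\|>R$. By (12), $\|y-p_i^a\|>R$ for every $a$. Lemma C.1 and (E2) then show that, for $a\ne1$, no piece after $i$ affects $G^a(y)$. Thus
$$G^a(y)=\min\{G_{i-1}(y),P_i^a(y)\},\qquad G(y)\le\min\{G_{i-1}(y),P_i(y)\}.$$
Using $y$ as a candidate in the maximum defining $f^a(x)$ gives $f_U(x)-f^a(x)\le G(y)-G^a(y)$.

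Let $\rho=\|y-p_{i-1}\|$. If $\rho\ge2\lambda$, Lemma C.1 gives $G^a(y)=G_{i-1}(y)\ge G(y)$. Therefore
$$0\le f_U(x)-h(x)\le\mathbf 1\{\rho<2\lambda\}\,\max_a|P_i(y)-P_i^a(y)| .$$

Suppose $\rho<2\lambda$. By symmetry about the axis of $C_i$,
$$P_i(y)=\Psi\big(t,\sqrt{\rho^2-t^2}\big),\qquad t=\langle y-p_{i-1},w_i\rangle .$$
The same function $\Psi$ represents $P_i^a$, with $w_i^a$ in place of $w_i$. It is $1$-smooth, even in its second argument, and minimized at $(\lambda,0)$. On the circle $t^2+s^2=\rho^2$, this gives $|\partial_t\Psi|\le3\lambda$ and $|\partial_s\Psi|\le|s|$.

It follows that $t\mapsto\Psi(t,\sqrt{\rho^2-t^2})$ is $5\lambda$-Lipschitz. By (E1), replacing $w_i$ by $w_i^a$ changes $t$ by at most $\theta_a^2\rho/4\le2\lambda\theta^2$. Hence, on $\mathcal E$,
$$|h(x)-f_U(x)|\le10\lambda^2\theta^2\,\mathbf 1\{\|y-p_{I-1}\|<2\lambda\}.$$

**Step 5: averaging over the fork.** The first coordinate of $p_j$ increases by at least $0.96\lambda$ at every step. So the last indicator is nonzero for at most five values of $I$. Outside $\mathcal E$, the error is at most $2D$. By (11),
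$$\mathbb E|h(x)-f_U(x)|^q\le\frac{5(10\lambda^2\theta^2)^q}{n-1}+(2D)^q\cdot10nM(dnM)^{-6}.$$
Since $D\le Cn^2$ and $q\le2$, the second term is at most $C/(d^2n)$. This proves (10).

Errors in differences are at most twice as large in $L^q$. After the rescaling (9), the conditional law of $h$ is therefore a valid helper for $f_U$, with error at most $C\delta_q(\varepsilon)\log^8(dAM)$.

**Step 6: indistinguishability.** Let $\hat x$ be the method's output, in unscaled coordinates. It depends only on $h$ and independent randomness. By exchangeability,
$$\Pr(\|\hat x-p_N^1\|<1)=\frac1M\,\mathbb E\,\#\{a:\|\hat x-p_N^a\|<1\}.$$
Since $I<N$, the last directions of the paths are independent. By (6), the endpoints are pairwise more than $2$ apart except with probability $M^2\beta$. When they are, the count is at most one.

The displayed probability is thus at most $1/M+M^2\beta\le2/M$. Some value of $U^1$ attains this bound conditionally. Lemma C.3(2) completes the proof. ∎

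### D.2 Proof of Corollary 4.3

Put $X=F_0/(d\delta)$ and $\ell=\log(2dX)$.

For the upper bound, choose $\varepsilon$ so that $A=c'X^{q/(q+1)}/\ell$, with $c'$ small. If $A\ge1$, Theorem 4.1 applies. If $A<1$, the origin has gradient norm at most $\sqrt{2LF_0}\le\sqrt2\,\varepsilon$.

For the lower bound, apply Theorem 4.2 with $M=4$ and $A=C'X^{q/(q+1)}\ell^8$, with $C'$ large. Its dimension condition follows from $\log X\le cd$ and $d\ge C$. ∎

## E Hard Comparisons

### E.1 Proof of Theorem 5.1

Use Appendix C with $n=2$, so that $N=2$ and $D=4\lambda$. Draw $U$ uniformly. Define
$$f^\circ(x)=\max_y\{H(y)-\|x-y\|^2\}.$$
For $\|x\|\ge\frac12$, we have $f^\circ(x)=\|x\|-\frac14$, and the maximizer $y^\circ$ has norm $\|x\|+\frac12$. For $\|x\|\le\frac12$, we have $f^\circ(x)=\|x\|^2$. Also $f^\circ-2D\le f_U\le f^\circ$.

Let $\chi(t)=H((t-R)_+)$, using the scalar version of $H$. Set
$$f^\flat=\chi\circ f^\circ,\qquad h_U=\chi\circ f_U+\beta\arctan f_U .$$
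The function $f^\flat(x)=H((\|x\|-R-\frac14)_+)$ is convex, $1$-smooth, and minimized at $0$. The function $h_U$ is a strictly increasing transform of $f_U$.

Fix $x$. If $\|x\|\le R$, then $\chi(f_U(x))=f^\flat(x)=0$. If $\|x\|>R$, then (6) shows that, with probability at least $1-3\beta$,
$$y^\circ\notin W_1,\qquad\|y^\circ-p_1\|>R,\qquad y^\circ-p_1\notin W_2 .$$
In that event, Lemma C.1 gives $G(y^\circ)=H(y^\circ)$, so $f_U(x)=f^\circ(x)$. Since $\chi$ is $1$-Lipschitz,
$$\big(\mathbb E|h_U(x)-f^\flat(x)|^2\big)^{1/2}\le2D\sqrt{3\beta}+2\beta\le Ce^{-d/16}.$$

Given $U$, the method receives identical answers on the noiseless instance $(f_U,f_U)$ and on the instance $(f^\flat,h_U)$. A gradient norm below $\frac12$ requires $\|x-p_2\|<1$ in the first instance and $\|x\|<R+1$ in the second. These sets are disjoint, so success on the first is failure on the second.

Average over $U$ and rescale by (9) with $\varepsilon=\sqrt{LF_0/(18D)}$. ∎

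### E.2 Proof of Theorem 5.2

Let $S$ be the set of $\varepsilon$-stationary points. Fix $x\notin S$ and use the notation of Appendix B.2.

**Ideal run.** We have $\operatorname{sign}(\Delta_f)\,2r\langle g,s\rangle\ge2r|\langle g,s\rangle|-2|\Gamma(s)|$. By (3),
$$\langle g,\mu\rangle\ge\tfrac12\big(\sqrt{2/\pi}\,\|g\|-\varepsilon/5\big)\ge\varepsilon/5 .$$
By (4), each step before entering $S$ decreases $f$ by at least $\eta\varepsilon/6$ in conditional expectation. The expected number of such steps is at most $6F_0/(\eta\varepsilon)=1500A$. By Markov's inequality, the first $T$ ideal iterates miss $S$ with probability at most $1/20$.

**Stability.** On the ball $\|s\|\le2\sqrt d$, (3) shows that $\Delta_f(x,\cdot)$ has derivative at least $0.8\tau$ in the direction $g/\|g\|$. Integrating along lines in that direction gives
$$\Pr_s\big(|\Delta_f(x,s)|\le u,\ \|s\|\le2\sqrt d\big)\le\frac{2u}{0.8\tau\sqrt{2\pi}}\le\frac u\tau .$$

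The signs of $\Delta_h$ and $\Delta_f$ can differ only if $|\Delta_h-\Delta_f|\ge|\Delta_f|$. Applying Markov's inequality for each fixed $s$, we obtain, for $0<\delta\le\tau$,
$$\mathbb E_{h,s}|\psi(\Delta_h)-\psi(\Delta_f)|\le\mathbb E_s\min\Big\{1,\frac\delta{|\Delta_f|}\Big\}\le e^{-d/2}+\frac\delta\tau\Big(1+\log\frac\tau\delta\Big).$$
For $\delta=0$, the left side is zero.

The assumptions on $d$ and $\delta$ make the right side at most $\alpha$, with $q=1$. Lemma 3.1 then shows that the actual run misses $S$ with probability at most $1/10$. ∎
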